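\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vertk}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\edist}{\stackrel{\mathcal D}{=}}

\title{Exact laws in every degree for minimax fits\\ to rotation-invariant random data}
\author{Claude}
\date{Autonomous unpublished manuscript}

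\begin{document}
\maketitle

\begin{abstract}
Daniels showed in 1952 that the radius of the smallest circle enclosing a standard planar Gaussian sample is distributed as the second largest norm. We prove that two related families of minimax problems have exact laws in every degree. The first is Chebyshev regression on a trigonometric space of dimension $d\ge2$, with uniform random design and i.i.d.\ continuous errors, symmetric if $d$ is even. Here we find a distribution-free law for every sample size $n>d$. It yields the exact distribution of the maximal residual for logistic errors, and a Bessel limit law of order $(d+1)/2$ for symmetric errors in the Gumbel domain. The second concerns a Poisson process on the unit circle with uniform locations and power-law weights of any index. The norm of its weighted Chebyshev polynomial of degree $k$ is distributed exactly as the $(k+1)$th largest weight. Consequently, for rotation-invariant planar samples in the Gumbel domain, the radius of the smallest enclosing lemniscate of degree $k$ has the limit law of the $(k+1)$th largest norm. In both families the law of the optimizer is expressed by a symplectic volume, which the Duistermaat--Heckman theorem evaluates.
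\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random points in the plane $\CC$, with an absolutely continuous, rotation-invariant distribution. Thus $X_i=\rho_iU_i$, where $U_i$ is uniform on the unit circle $\TT$ and independent of $\rho_i=|X_i|$. The smallest disc containing the first $n$ points has radius
\[
R_n=\min_{c\in\CC}\,\max_{1\le i\le n}|X_i-c|.
\]
For standard normal points, Daniels \cite{dan52} found that $R_n$ has, for every $n\ge2$, the distribution of the second largest of $\rho_1,\ldots,\rho_n$.

Henze and Klatt \cite{hk26} recently proved limit theorems for enclosing balls in all dimensions and in all three extreme-value regimes. The limits are optimal values of minimax problems over Poisson processes. In the plane, under the Gumbel condition
\begin{equation}\label{gumbel}
n\,\PP(\rho_1>a_n+b_nt)\to \E^{-t},\qquad t\in\RR,
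\end{equation}
with $a_n,b_n>0$, a comparison with Daniels' formula allowed them to conclude that
\begin{equation}\label{danlimit}
\PP\Big(\frac{R_n-a_n}{b_n}\le t\Big)\to(1+\E^{-t})\exp(-\E^{-t}).
\end{equation}
They stress how exceptional Daniels' formula is, and they ask for explicit descriptions of other such Poisson functionals. Henze \cite{he26} has since obtained joint limit laws for radius and centre.

Is the solvability of this problem an accident of having only two free parameters? We show that it is not. There are two natural ways of increasing the number of parameters, and both lead to exact laws.

The first is minimax, or Chebyshev, regression. Let $\cT_d$ be the $d$-dimensional space of real-valued linear combinations of the functions
\[
\E^{2\pi\I jx},\qquad j=-\tfrac{d-1}2,\ -\tfrac{d-3}2,\ \ldots,\ \tfrac{d-1}2 .
\]
For $d=2k+1$ these are the trigonometric polynomials of degree at most $k$. Suppose that $Y_i=f(x_i)+\varepsilon_i$, where $f\in\cT_d$, the $x_i$ are i.i.d.\ uniform on $[0,1)$, and the $\varepsilon_i$ are i.i.d.\ and independent of the $x_i$. The maximal residual of the best fit is
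\begin{equation}\label{defdelta}
\Delta_n=\min_{T\in\cT_d}\,\max_{1\le i\le n}|Y_i-T(x_i)|.
\end{equation}
For $d=2$ and symmetric errors, this is a linearized form of the enclosing circle problem.

One exact fact about minimax regression is known. The probability that a new observation falls outside the fitted band has a beta distribution; see Campi and Garatti \cite{cg08} and Garatti, Campi and Car\`e \cite{gcc19}. This does not determine the law of $\Delta_n$. Limit theory for a fixed number of parameters is due to Knight \cite{kn20} and, for special designs, to Ivanov, Matsak and Polotskiy \cite{imp15}. Yi and Neykov \cite{yn21} give finite-sample bounds for uniform errors. We know of no earlier closed form for the law of $\Delta_n$, or of its limit, that covers every $d$.

We find a second distribution-free statistic, independent of the known one (Theorem~\ref{thm:free}). The result holds for $n>d\ge2$ and all continuous error distributions, which must be symmetric if $d$ is even. Put $\nu=(d+1)/2$. For standard logistic errors it gives the finite-sample identity
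\begin{equation}\label{intrologistic}
\E^{2\Delta_n}-1\edist\frac{\Gamma_{n-d}}{\Gamma_\nu\,\beta_{1,n}},
\end{equation}
with independent gamma and beta variables on the right (Theorem~\ref{thm:logistic}). For fixed $d$ and continuous symmetric errors in the Gumbel domain, such as normal errors, the normalized $\Delta_n$ has the limiting distribution function
\begin{equation}\label{matern}
\frac{2^{1-\nu}}{\Gamma(\nu)}\,\E^{-\nu t}K_\nu(\E^{-t}),
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind (Theorem~\ref{thm:matern}). At $d=0$, $1$ and $2$, this expression reduces to the Gumbel law, to Gumbel's law for the range \cite{gu47}, and to \eqref{danlimit}.

The second way is to replace $x-c$ by a monic complex polynomial $P$ of degree $k$. We first consider a Poisson process of points $(z_i,W_i)\in\TT\times(0,\infty)$ with uniform locations, in which the mean number of weights above $w$ is $w^{-\alpha}$. For all $\alpha>0$ and $k\ge1$ we prove that
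\begin{equation}\label{introfrechet}
\min_P\,\sup_i W_i|P(z_i)|\ \edist\ \text{the $(k+1)$th largest of the }W_i
\end{equation}
(Theorem~\ref{thm:frechet}). In distribution, each complex parameter thus removes exactly one extreme point. We then turn to
\begin{equation}\label{deflem}
R_{n,k}=\min_P\,\max_{1\le i\le n}|P(X_i)|^{1/k},
\end{equation}
the least radius $r$ of a filled lemniscate $\{|P|\le r^k\}$ containing the sample, so that $R_{n,1}=R_n$. Under \eqref{gumbel} and for fixed $k$, it has the limit law of the $(k+1)$th largest norm (Theorem~\ref{thm:lemniscate}).

Both families are solved by one mechanism. We show that the law of the optimizer is given by the volume of a symplectic form, and that the rotations of the circle are generated by a Hamiltonian with a probabilistic meaning. The theorem of Duistermaat and Heckman \cite{dh82} then determines the law of this Hamiltonian. The argument relies on the circle, and it does not give the law of the enclosing ball in three or more dimensions.

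Section~\ref{sec:loc} isolates the mechanism. Section~\ref{sec:finite} treats regression for finite samples, and Section~\ref{sec:frechet} proves \eqref{introfrechet}. Section~\ref{sec:gumbel} contains the two Gumbel limit theorems. In Section~\ref{sec:weibull} we return to the enclosing circle and give a closed description of its Weibull limit for a class of distributions including the uniform one. Section~\ref{sec:open} lists open problems.

We write $\edist$ and $\vertk$ for equality and convergence in distribution, $\DD$ for the open unit disc, $\D^2z$ for area measure, and $\sigma$ for the uniform distribution on $\TT$. The variable $\Gamma_a$ is gamma distributed with shape $a$ and rate $1$, and $\beta_{a,b}$ is beta distributed. Such variables are independent whenever they occur in one formula. The exterior derivative on a parameter space is denoted by $\delta$, and contraction with a vector field $V$ by $\iota_V$. Forms that depend on an additional variable are integrated over that variable coefficientwise.

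\section{Daniels' result and a localization principle}\label{sec:loc}

Let $P(r,c)$ be the standard normal measure of a disc of radius $r$ whose centre is at distance $c$ from the origin. Daniels' joint density of the radius and the distance of the centre (see also \cite[(2.2)]{he26}) can be written as
\[
-n(n-1)\,r\E^{-r^2}\,\frac{\partial}{\partial c}\Big(\E^{-c^2}P(r,c)^{n-2}\Big).
\]
The integral over all centres is therefore determined by the centred disc, the only one fixed by the rotations. The next lemma provides the same effect in $k$ complex variables. It is a simple case of the Duistermaat--Heckman theorem \cite{dh82}, and we include the proof.

\begin{lemma}[Localization]\label{lem:dh}
Let $w_1,\ldots,w_k>0$ have rational ratios, and let $V$ generate the flow $(c_j)\mapsto(\E^{\I w_jt}c_j)$ on $\CC^k$. Let $D\ni0$ be open, connected and invariant under the flow. Suppose that $\Omega$ is a smooth, exact, nondegenerate $2$-form on $D$, and that $H:D\to[0,h_*)$, where $0<h_*\le\infty$, is smooth and proper with
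\[
H(0)=0,\qquad \iota_V\Omega=-\delta H .
\]
Then the image of the measure $|\Omega^k|/k!$ under $H$ has density
\[
\frac{(2\pi)^k}{w_1\cdots w_k}\,\frac{h^{k-1}}{(k-1)!},\qquad 0<h<h_*.
\]
\end{lemma}

\begin{proof}
By Cartan's formula, the flow preserves $\Omega$. Averaging a primitive over a period gives an invariant $1$-form $\eta$ with $\delta\eta=\Omega$. Then $\delta(\iota_V\eta)=-\iota_V\Omega=\delta H$. Both functions vanish at $0$, so $\iota_V\eta=H$. Contracting the identity $\eta\wedge\Omega^k=0$ with $V$ yields
\[
H\,\Omega^k=k\,\delta H\wedge\eta\wedge\Omega^{k-1}.
\]
For $\varphi\in C_c^\infty(0,h_*)$, the form $\varphi(H)\,\eta\wedge\Omega^{k-1}$ has compact support, and Stokes' theorem gives
\[
\int_D\big(k\varphi(H)+H\varphi'(H)\big)\,\Omega^k=0 .
\]
Since $k\varphi+h\varphi'=h^{1-k}(h^k\varphi)'$, the image measure is a multiple of $h^{k-1}\,\D h$ on $(0,h_*)$.

It remains to find the constant. A zero of $H$ is a critical point and hence a zero of $V$. Thus the compact sets $\{H\le h\}$ decrease to $\{0\}$. Let $S$, $J$ and $A$ be the real matrices of the Hessian of $H$ at $0$, of $\Omega$ at $0$, and of the linear field $V$. Then $S=\pm JA$ and $\det A=\prod w_j^2$. In particular, $S$ is positive definite. As $h\downarrow0$, the measure of $\{H\le h\}$ is asymptotic to
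\[
\sqrt{\det J}\;\frac{(2\pi h)^k}{k!\sqrt{\det S}}=\frac{(2\pi h)^k}{k!\,w_1\cdots w_k}.\qedhere
\]
\end{proof}

The point of the lemma is that the answer depends only on the flow and on $h_*$, and not otherwise on $\Omega$ or $H$. For passages to the limit we use the following standard fact; compare \cite[Lemma 3.2]{he26}.

\begin{lemma}\label{lem:convex}
Let $\Psi_n$ and $\Psi$ be random finite convex functions on a Euclidean space. Suppose that the finite-dimensional distributions of $\Psi_n$ converge to those of $\Psi$, and that $\Psi(c)\to\infty$ almost surely as $|c|\to\infty$. Then $\inf\Psi_n\vertk\min\Psi$, and any sequence of minimizers of the $\Psi_n$ is tight.
\end{lemma}

\begin{proof}
By Skorokhod's theorem we may assume almost sure convergence on a countable dense set. The convergence is then locally uniform \cite[Theorem 10.8]{ro70}. On a sufficiently large sphere we eventually have $\Psi_n>\Psi_n(0)$, and by convexity the same holds outside that sphere.
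\end{proof}

\section{The finite-sample case}\label{sec:finite}

We consider the regression problem \eqref{defdelta} with $n>d\ge2$, and put $k=\lfloor d/2\rfloor$ and $\nu=(d+1)/2$. Throughout this section, the distribution function $F$ of the errors is continuous, and the errors are symmetric about $0$ if $d$ is even. Subtracting $f$ from the data and from the fit, we may assume that $f=0$.

A nonzero element of $\cT_d$ has at most $d-1$ zeros in $[0,1)$, since up to a nonvanishing factor it is a polynomial of degree at most $d-1$ in $\E^{2\pi\I x}$. By the alternation theorem \cite[Chapter 3]{ch66}, the best fit $\widehat T$ is almost surely unique. It is characterized by the existence of $d+1$ design points, in increasing order, at which the residual has maximal modulus and alternating signs.

We call $(T,r)\in\cB:=\cT_d\times(0,\infty)$ a \emph{band}. A new observation at $x$ lies above or below the band with the probabilities
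\[
p_+(x)=1-F(T(x)+r),\qquad p_-(x)=F(T(x)-r).
\]
Define the following functions on $\cB$:
\begin{equation}\label{defmq}
m_\pm=\int_0^1p_\pm(x)\,\D x,\qquad m=m_++m_-,\qquad Q=\int_0^1p_+(x)p_-(x)\,\D x .
\end{equation}
Thus $m$ is the probability of missing a new observation. The new statistic is $Q$. It is the probability that, of two new observations at one random design point, the first is above the band and the second is below it.

\subsection{The distribution of the optimal band}

In this subsection and the next, $F$ has a smooth positive density. Put
\[
\eta_\pm(x)=\int_0^x\delta p_\pm(y)\,\D y,\qquad
\Omega=\int_0^1\eta_+(x)\wedge\delta p_-(x)\,\D x .
\]
The $2$-form $\Omega$ on $\cB$ is exact, with primitive $\int_0^1\big(\int_0^xp_+(y)\,\D y\big)\,\delta p_-(x)\,\D x$. The proof of the next lemma uses a variant of de Bruijn's evaluation of ordered integrals of determinants \cite{db55}.

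\begin{lemma}\label{lem:density}
The distribution of $(\widehat T,\Delta_n)$ on $\cB$ is $\frac{n!}{(n-d-1)!}(1-m)^{n-d-1}|\Lambda|$, where
\[
\Lambda=\begin{cases}\delta m_+\wedge\delta m_-\wedge\Omega^k/k!,& d=2k+1,\\[2pt]
\delta m\wedge\Omega^k/k!,& d=2k.\end{cases}
\]
The form $\Lambda$ vanishes nowhere.
\end{lemma}

\begin{proof}
Fix $x_0<\dots<x_d$ in $[0,1)$ and a sign $e$, and put $e_i=(-1)^ie$. On $\cT_d\times\RR$ we have
\begin{equation}\label{wedge}
\bigwedge_{i=0}^d\big(\delta r+e_i\,\delta T(x_i)\big)
=e_1\cdots e_d\ \delta r\wedge\sum_{i=0}^d\ \bigwedge_{l\ne i}\delta T(x_l).
\end{equation}
By the bound on the number of zeros, the wedge product of $d$ distinct evaluations never vanishes. Since the increasing $d$-tuples form a connected set, all terms of the sum have the same sign, which does not depend on the $x_i$. In particular, $(T,r)\mapsto(T(x_i)+e_ir)_{0\le i\le d}$ is a linear bijection.

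Hence $d+1$ observations and a sign $e$ determine $(T,r)$. Almost surely $r\neq0$, and no other observation lies on either of the curves $T\pm r$. The optimal band therefore has exactly $d+1$ boundary observations. They can be chosen, in order, in $n!/(n-d-1)!$ ways, and the others lie in the band with probability $(1-m)^{n-d-1}$. Since
\[
\delta p_\pm(x)=-F'(T(x)\pm r)\,(\delta r\pm\delta T(x)),
\]
the joint distribution of the $d+1$ responses becomes $|\bigwedge_i\delta p_{e_i}(x_i)|$ in the coordinates $(T,r)$. By \eqref{wedge}, the sign of this form does not depend on the $x_i$, and it is multiplied by $(-1)^d$ when $e$ is reversed. Both assertions therefore hold with
\[
\Lambda=I_++(-1)^dI_-,\qquad
I_e=\int_{0<x_0<\dots<x_d<1}\ \bigwedge_{i=0}^d\delta p_{e_i}(x_i)\ \D x_0\cdots\D x_d .
\]

To compute $I_e$, put $\Omega_e(x)=\int_0^x\eta_e(y)\wedge\delta p_{-e}(y)\,\D y$. As $\eta_e\wedge\eta_e=0$, we have
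\[
\frac{\partial}{\partial x}\,\frac{\Omega_e^j\wedge\eta_e}{j!}=\frac{\Omega_e^j}{j!}\wedge\delta p_e,\qquad
\frac{\partial}{\partial x}\,\frac{\Omega_e^{j+1}}{(j+1)!}=\frac{\Omega_e^j\wedge\eta_e}{j!}\wedge\delta p_{-e}.
\]
By induction, the alternating ordered integral over $[0,x]$ equals $\Omega_e(x)^j/j!$ if it has $2j$ factors, and $\Omega_e(x)^j\wedge\eta_e(x)/j!$ if it has $2j+1$ factors. Now $\eta_\pm(1)=\delta m_\pm$ and $\Omega_+(1)=\Omega$, while integration by parts gives $\Omega_-(1)=\Omega-\delta m_+\wedge\delta m_-$. Thus, for odd and even $d$ respectively,
\[
\Lambda=\frac{\Omega^{k+1}-(\Omega-\delta m_+\wedge\delta m_-)^{k+1}}{(k+1)!},\qquad
\Lambda=\frac{\Omega^k\wedge\delta m_++(\Omega-\delta m_+\wedge\delta m_-)^k\wedge\delta m_-}{k!}.
\]
Expanding the powers gives the stated expressions.
\end{proof}

\subsection{The Hamiltonian of the rotations}

Put $\mathbf m=(m_+,m_-)$ and $Q_0=m_+m_-$ if $d$ is odd, and $\mathbf m=m$ and $Q_0=m^2/4$ if $d$ is even. Let $c\in\CC^k$ be the vector of coefficients of $T$ at the positive frequencies.

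The pair $(\mathbf m,c)$ is a global smooth coordinate system on $\cB$. Indeed, let $d$ be odd and let $t$ be the constant term of $T$. For fixed $c$, the maps $t+r\mapsto m_+$ and $t-r\mapsto m_-$ are diffeomorphisms of $\RR$ onto $(0,1)$, and $r>0$ is equivalent to $m<1$. If $d$ is even, then $r\mapsto m$ is a diffeomorphism of $(0,\infty)$ onto $(0,1)$. So each level set of $\mathbf m$ is a copy of $\CC^k$.

\begin{lemma}\label{lem:moment}
On each level set of $\mathbf m$, the restriction of $\Omega$ and the function $H=Q_0-Q$ satisfy the hypotheses of Lemma~\ref{lem:dh} with $D=\CC^k$ and $h_*=Q_0$. The $w_j$ are $2\pi$ times the positive frequencies of $\cT_d$.
\end{lemma}

\begin{proof}
Let $V$ generate the shifts $(T,r)\mapsto(T(\cdot+t),r)$. If $d$ is odd, then $p_+$ and $p_-$ have period $1$. If $d$ is even, then $T(x+1)=-T(x)$, and symmetry gives $p_\pm(x+1)=p_\mp(x)$. In both cases the shifts preserve $\mathbf m$, and they act on $c$ as required. The restriction of $\Omega$ is exact, and it is nondegenerate because $\Lambda$ vanishes nowhere.

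We have $\iota_V\delta p_\pm(x)=p_\pm'(x)$ and $\iota_V\eta_+(x)=p_+(x)-p_+(0)$. Integration by parts yields
\begin{align*}
\iota_V\Omega&=\int_0^1\big(p_+(x)-p_+(0)\big)\,\delta p_-(x)\,\D x-\int_0^1p_-'(x)\,\eta_+(x)\,\D x\\
&=\delta Q-p_+(0)\,\delta m_--p_-(1)\,\delta m_+ .
\end{align*}
The last two terms together vanish on a level set, where for even $d$ we use $p_-(1)=p_+(0)$. Hence $\iota_V\Omega=-\delta H$.

Since $p_+$ is a decreasing and $p_-$ an increasing function of $T(x)$, Chebyshev's association inequality gives $0<Q\le m_+m_-\le Q_0$. At $c=0$ we have $Q=Q_0$. Finally,
\[
p_+(x)p_-(x)\le 1-F(|T(x)|)+F(-|T(x)|).
\]
If $|c|\to\infty$, then $|T|\to\infty$ in measure, because the unit sphere of $\cT_d$ is compact and its elements have finitely many zeros. Thus $Q\to0$, and $H$ is proper as a map into $[0,Q_0)$.
\end{proof}

\subsection{The distribution-free law}

We now drop the smoothness assumption. From here on, $m_\pm$, $m$ and $Q$ are evaluated at the optimal band.

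\begin{theorem}[Distribution-free law of the minimax band]\label{thm:free}
Let $n>d\ge2$. Let the errors have a continuous distribution, which is symmetric about $0$ if $d$ is even.
\begin{enumerate}
\item[(a)] If $d=2k+1$, then $(m_+,m_-,1-m)$ has the Dirichlet distribution with parameters $(k+1,k+1,n-d)$. The ratio $Q/(m_+m_-)$ is independent of this vector and distributed as $\beta_{1,k}$.
\item[(b)] If $d=2k$, then $m\edist\beta_{d+1,n-d}$. The ratio $4Q/m^2$ is independent of $m$ and distributed as $\beta_{1,k}$.
\end{enumerate}
In both cases,
\begin{equation}\label{qlaw}
\frac{Q}{1-m}\edist\beta_{1,n}\,\frac{\Gamma_\nu}{\Gamma_{n-d}} .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $F$ has a smooth positive density. In the coordinates $(\mathbf m,c)$, the measure $|\Lambda|$ is Lebesgue measure in $\mathbf m$ times the measure $|\Omega^k|/k!$ on the level set. By Lemmas~\ref{lem:dh}, \ref{lem:density} and~\ref{lem:moment}, the pair $(\mathbf m,H)$ has a density proportional to
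\[
(1-m)^{n-d-1}\,h^{k-1}\,\mathbf 1\{0<h<Q_0\}.
\]
Hence $H/Q_0\edist\beta_{k,1}$ independently of $\mathbf m$, and the density of $\mathbf m$ is proportional to $(1-m)^{n-d-1}Q_0^k$. This is (a) and (b).

For general $F$, add independent centred normal variables to the errors and let their variance tend to zero. The distribution functions converge uniformly to $F$. The optimal bands converge almost surely, because the best fit is unique. So $(\mathbf m,Q)$ converges almost surely, while its distribution remains fixed.

For \eqref{qlaw}, write $(a)_s=\Gamma(a+s)/\Gamma(a)$ and let $|s|<1$. In both cases,
\[
\mathbb E\Big(\frac{Q_0}{1-m}\Big)^s=\frac{(\nu)_s\,(k+1)_s\,(n-d)_{-s}}{(n+1)_s};
\]
for even $d$ this uses the duplication formula $(2k+1)_{2s}=4^s(k+\frac12)_s(k+1)_s$. Multiplying by $\mathbb E\beta_{1,k}^s=(1)_s/(k+1)_s$, we obtain the Mellin transform of the right-hand side of \eqref{qlaw}.
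\end{proof}

The marginal law of $m$ is the result of \cite{cg08,gcc19} mentioned in the introduction. For logistic errors, the pair $(m,Q)$ determines the width of the band.

\begin{theorem}[Exact law of the maximal residual]\label{thm:logistic}
Let $F(y)=1/(1+\E^{-y})$ and $n>d\ge2$. Then \eqref{intrologistic} holds. Equivalently, for $r>0$ and $\kappa=\E^{2r}-1$,
\[
\PP(\Delta_n\le r)=\frac{\Gamma(n-d+\nu)}{\Gamma(n-d)\,\Gamma(\nu)}
\int_0^\kappa\Big(1-\frac y\kappa\Big)^n\frac{y^{n-d-1}}{(1+y)^{n-d+\nu}}\,\D y .
\]
\end{theorem}

\begin{proof}
For every band, $(1-p_\pm)/p_\pm=\E^{r\pm T}$. Multiplying these two equations gives
$1-p_+-p_-=(\E^{2r}-1)p_+p_-$. Integration over $x$ yields $1-m=(\E^{2r}-1)Q$, and \eqref{qlaw} applies.
\end{proof}

Since $n\beta_{1,n}\vertk\Gamma_1$, and since $\Gamma_a/a\to1$ in probability as $a\to\infty$, the theorem also covers growing dimension.

\begin{corollary}
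For standard logistic errors, if $d\to\infty$ and $n-d\to\infty$ at arbitrary rates, then $2\Delta_n-\log\big(2n(n-d)/d\big)$ converges in distribution to the standard Gumbel law.
\end{corollary}

\begin{remark}
Suppose that the errors are symmetric and that $1-F$ is log-concave, as it is for normal errors. Then $Q\le(1-F(\Delta_n))^2$. For all $n>d\ge2$ we obtain the bound $\PP(\Delta_n\ge r)\le\PP\big(Q\le(1-F(r))^2\big)$, whose right-hand side is given by Theorem~\ref{thm:free}.
\end{remark}

\section{The Fr\'echet case}\label{sec:frechet}

Fix $\alpha>0$ and $k\ge1$. Let $N=\{(z_i,W_i)\}$ be a Poisson process on $\TT\times(0,\infty)$ with intensity measure
\[
\mu(\D z,\D w)=\sigma(\D z)\,\alpha w^{-\alpha-1}\,\D w .
\]
This is the planar limiting cloud of \cite[Section 4]{hk26} in polar coordinates. The numbers $W_i^{-\alpha}$ form a Poisson process of unit rate, so the $(k+1)$th largest weight is distributed as $\Gamma_{k+1}^{-1/\alpha}$. We study
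\[
t_k=\min_P\,\sup_iW_i|P(z_i)|=\min_q\,\sup_iW_i|q(z_i)| .
\]
Here $P$ runs through the monic polynomials of degree $k$, and $q(z)=z^k\overline{P(1/\bar z)}$ through the polynomials of degree at most $k$ with $q(0)=1$. The supremum is almost surely a norm on the polynomials of degree at most $k$, so the minimum is attained and positive.

There is no alternation in this problem, and the number of supporting points is random. We compute the contribution of each support size and then show that the contributions add up to a single symplectic volume.

\subsection{Supporting configurations}

We first recall Kolmogorov's criterion. Near any $q$, only finitely many points affect the supremum. The derivative of $\log|q(z_i)|$ in a direction $p$ with $p(0)=0$ is $\re(p(z_i)/q(z_i))$. By convexity, $q$ is optimal if and only if $0$ is a convex combination of these linear functionals, taken over points at which the supremum is attained. Equivalently, there are such points $z_1,\ldots,z_m$ and numbers $\lambda_i>0$ with
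\begin{equation}\label{quad}
\sum_{i=1}^m\lambda_i\,\frac{p(z_i)}{q(z_i)}=p(0)\qquad\text{for all polynomials $p$ of degree at most $k$}.
\end{equation}
The choice $p=q$ gives $\sum\lambda_i=1$. By Carath\'eodory's theorem we may take $m\le2k+1$. We must have $m\ge k+1$, since otherwise $p=\prod(z-z_i)$ violates \eqref{quad}. The minimizer is unique: if $p$ is another one, the numbers $p(z_i)/q(z_i)$ have modulus at most $1$ and weighted mean $1$, so $p=q$ at $k+1$ points.

Call a set $\{(z_i,W_i):1\le i\le m\}$ with distinct $z_i$ and $m\le2k+1$ a \emph{basis} if there are $q$, $t>0$ and $\lambda_i>0$ such that \eqref{quad} holds and $W_i|q(z_i)|=t$ for all $i$. By the above, $q$ and $t$ are the minimizer and the minimum for this finite set, so the basis determines them.

We use a classical consequence of the Herglotz representation; see Clark \cite{cl72}. The formula
\begin{equation}\label{clark}
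\sum_{i=1}^m\frac{\lambda_i}{1-w\bar z_i}=\frac1{1-B(w)},\qquad w\in\DD,
\end{equation}
is a bijection between the probability measures on $\TT$ supported by exactly $m$ points and the Blaschke products $B$ of degree $m$ with $B(0)=0$. The atoms $z_i$ are the solutions of $B(z)=1$, and their masses are $\lambda_i=1/|B'(z_i)|$.

\begin{lemma}\label{lem:param}
Let $m=k+1+j$ with $0\le j\le k$. The bases of size $m$ correspond bijectively to the choices of $t>0$, $\psi\in[0,2\pi)$ and unordered tuples $y_1,\ldots,y_k$ and $a_1,\ldots,a_j$ in $\DD$. With
\[
q(z)=\prod_{l=1}^k(1-\bar y_lz),\qquad
B(z)=\E^{-\I\psi}\,z\prod_{l=1}^k\frac{z-y_l}{1-\bar y_lz}\,\prod_{l=1}^j\frac{z-a_l}{1-\bar a_lz},
\]
the basis consists of the solutions $z_i$ of $B(z)=1$ and the weights $W_i=t/|q(z_i)|$.
\end{lemma}

\begin{proof}
Suppose that \eqref{quad} holds and that $q(\zeta)=0$ with $|\zeta|\le1$. The choice $p(z)=q(z)/(1-z/\zeta)$ gives $\sum\lambda_i/(1-z_i/\zeta)=1$. This is impossible, since each $1/(1-z_i/\zeta)$ has real part at most $1/2$. So $q$ has the stated form, where some $y_l$ may vanish.

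By partial fractions, the space of all functions $p/q$ is spanned by $(1-\bar wz)^{-1}$ for $w$ in the list $0,y_1,\ldots,y_k$. An entry that occurs $s$ times also contributes the first $s-1$ derivatives with respect to $\bar w$. Hence, by \eqref{clark}, condition \eqref{quad} holds if and only if $B$ vanishes at $0,y_1,\ldots,y_k$, counted with multiplicity. Thus every choice of parameters gives a basis, and every basis arises in this way.

It remains to show that a basis determines $\lambda$, and hence $B$. If $\lambda$ and $\lambda'$ both satisfy \eqref{quad}, then
\[
R(w)=\sum_i(\lambda_i-\lambda_i')\,\frac{z_i+w}{z_i-w}
\]
has $k+1$ zeros in $\DD$. Since $R(1/\bar w)=-\overline{R(w)}$, it has $2k+2$ zeros on the Riemann sphere. Its degree is at most $2k+1$, so $R=0$.
\end{proof}

\subsection{The Jacobian}

Put $\xi=t^{-\alpha}$ and
\[
K(w,w')=\frac1{1-\bar ww'},\qquad e_w(z)=\frac z{1-\bar wz}.
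\]
Let $K_{yy}$, $K_{ya}$ and $K_{ay}$ be the matrices with entries $K(y_l,y_{l'})$, $K(y_l,a_{l'})$ and $K(a_l,y_{l'})$. We write $g=\log q=\sum_{n\ge1}g_nz^n$, and for fixed $z$ we introduce the complex $1$-form
\[
G(z)=\delta g(z)=-\sum_{l=1}^ke_{y_l}(z)\,\delta\bar y_l .
\]

\begin{lemma}\label{lem:jac}
The measure $\mu^{\otimes m}/m!$, restricted to the bases of size $m=k+1+j$, is the image of
\[
\Big(\frac{\alpha\xi}\pi\Big)^k\Big(\frac{\alpha\xi}{4\pi}\Big)^j
\prod_{l=1}^k|q(y_l)|^\alpha\prod_{l=1}^j|q(a_l)|^\alpha\,
\det K_{yy}\,\det(K_{ay}K_{yy}^{-1}K_{ya})\ \D\xi\,\frac{\D\psi}{2\pi}\,\frac{\D^2y}{k!}\,\frac{\D^2a}{j!},
\]
where $y\in\DD^k$ and $a\in\DD^j$. An empty determinant equals $1$.
\end{lemma}

\begin{proof}
The parametrization is smooth. Discarding null sets, we may therefore assume that the $y_l$ and $a_l$ are distinct and nonzero. Put $z_i=\E^{\I\theta_i}$, $u=\log\xi$ and
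\[
s_i=-\alpha\log W_i=u+\alpha\re g(z_i).
\]
Then
\begin{equation}\label{mum}
\mu^{\otimes m}=(2\pi)^{-m}\,\E^{s_1+\dots+s_m}\,\frac{|\omega^m|}{m!},\qquad
\omega=\sum_{i=1}^m\delta\theta_i\wedge\delta s_i .
\end{equation}

We express $\omega$ in the new parameters. The equation $B(z_i)=1$ reads
\[
m\theta_i-2\im\Big(g(z_i)+\sum_l\log(1-\bar a_lz_i)\Big)\equiv\psi\pmod{2\pi},
\]
and the derivative of its left-hand side with respect to $\theta_i$ is $|B'(z_i)|=1/\lambda_i$. Put $C(z)=-\sum_le_{a_l}(z)\,\delta\bar a_l$. Then $\delta\theta_i=\lambda_i\big(\delta\psi+2\im(G+C)(z_i)\big)$. Also, $\delta s_i$ equals $\delta u+\alpha\re G(z_i)$ up to a multiple of $\delta\theta_i$. Hence
\begin{equation}\label{omega1}
\omega=\sum_i\lambda_i\big(\delta\psi+2\im(G+C)(z_i)\big)\wedge\big(\delta u+\alpha\re G(z_i)\big).
\end{equation}
Let $w,w'$ be nonzero zeros of $B$. By \eqref{clark}, $\sum\lambda_ie_w(z_i)=0$. On $\TT$ we have
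\[
e_w\,\overline{e_{w'}}=K(w,w')\big(1+\bar we_w+w'\,\overline{e_{w'}}\big),\qquad
e_w\,e_{w'}=\frac{e_w-e_{w'}}{\bar w-\bar w'}\quad(w\ne w').
\]
The $\lambda$-means of these two products are therefore $K(w,w')$ and $0$. In particular, $G$, $C$ and $C\wedge G$ have $\lambda$-mean zero. Since
\[
2\im(G+C)\wedge\re G=\frac1{2\I}\big(2G\wedge\bar G+C\wedge\bar G+G\wedge\bar C+C\wedge G-\bar C\wedge\bar G\big),
\]
formula \eqref{omega1} becomes, with $v=(y,a)\in\DD^{k+j}$,
\[
\omega=\delta\psi\wedge\delta u+\frac\alpha{2\I}\sum_{l,l'}A_{ll'}\,\delta\bar v_l\wedge\delta v_{l'},\qquad
A=\begin{pmatrix}2K_{yy}&K_{ya}\\K_{ay}&0\end{pmatrix}.
\]
The form $(2\I)^{-1}\delta\bar v_l\wedge\delta v_l$ is the area form. Evaluating $\det A$ by a Schur complement, we obtain
\begin{equation}\label{omega2}
\frac{|\omega^m|}{m!}=\alpha^{k+j}\,2^{k-j}\det K_{yy}\,\det(K_{ay}K_{yy}^{-1}K_{ya})\ \D\psi\,\D u\,\D^2y\,\D^2a .
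\end{equation}

For the exponential factor in \eqref{mum}, note that
\[
\prod_{i=1}^m(z-z_i)=z\prod_{l=1}^{k+j}(z-v_l)-\E^{\I\psi}\prod_{l=1}^{k+j}(1-\bar v_lz).
\]
At $z=1/\bar y_{l'}$ this gives $\prod_i(1-\bar y_{l'}z_i)=\prod_l(1-\bar y_{l'}v_l)$. Multiplying over $l'$, we find $\prod_iq(z_i)=\prod_lq(v_l)$, and so
\[
\E^{s_1+\dots+s_m}=\xi^m\prod_{l=1}^{k+j}|q(v_l)|^\alpha .
\]
We insert this and \eqref{omega2} into \eqref{mum}. By Lemma~\ref{lem:param}, each basis under consideration has $m!$ orderings and $k!\,j!$ parameter vectors, and the assertion follows.
\end{proof}

\subsection{The exact law}

Let $D\subset\CC^k$ be the set of coefficient vectors of the polynomials $q=1+c_1z+\dots+c_kz^k$ that have no zero in $\overline\DD$. It is open, and it is connected, as one sees from $q(sz)$, $0\le s\le1$. The rotations $q(z)\mapsto q(\E^{\I t}z)$ act on $D$ with $w_j=j$. For $\xi>0$ and $q\in D$, put
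\begin{align}
M(q)&=\int_\TT|q|^\alpha\,\D\sigma,\nonumber\\
H_\xi(q)&=-\alpha\sum_{l,l'=1}^k\log|1-\bar y_ly_{l'}|+\xi\,(M(q)-1),\label{defh}\\
\Omega_\xi&=\I\alpha\int_\TT G\wedge\bar G\,\D\sigma
+\frac{\I\alpha^2\xi}{4\pi}\int_\DD G(z)\wedge\overline{G(z)}\,\frac{|q(z)|^\alpha}{|z|^2}\,\D^2z .\label{defomega}
\end{align}
Since $G(z)=\delta q(z)/q(z)$ vanishes at $z=0$, the form $\Omega_\xi$ is smooth on $D$. Since $g_n=-n^{-1}\sum_l\bar y_l^{\,n}$, the first term of \eqref{defh} equals $\alpha\sum_nn|g_n|^2$, and $H_\xi$ is smooth as well.

\begin{lemma}\label{lem:moment2}
For every $\xi>0$, the pair $(\Omega_\xi,H_\xi)$ satisfies the hypotheses of Lemma~\ref{lem:dh} with $h_*=\infty$.
\end{lemma}

\begin{proof}
The form $\Omega_\xi$ is associated with a positive definite Hermitian form in $\delta q$, so it is nondegenerate. It is exact because $G\wedge\bar G=\delta(g\bar G)$ and $|q|^\alpha G\wedge\bar G=(2/\alpha)\,\delta(|q|^\alpha\bar G)$.

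Subharmonicity gives $M\ge1$. Thus $H_\xi\ge0$, with equality at $q=1$. Moreover,
\[
H_\xi\ge-\alpha\log\big(1-\max_l|y_l|^2\big)-\alpha k^2\log2,
\]
so $H_\xi$ is proper.

The first term of \eqref{defomega} is $\I\alpha\sum_n\delta g_n\wedge\delta\bar g_n$. As $\iota_V\delta g_n=\I ng_n$, its contraction with $V$ is $-\delta\big(\alpha\sum_nn|g_n|^2\big)$. As $\iota_VG(z)=\I zg'(z)$, the contraction of the second term is
\[
-\frac{\alpha^2\xi}{2\pi}\re\int_\DD g'\,|q|^\alpha\,\overline{G/z}\ \D^2z
=-\frac{\alpha\xi}\pi\re\int_\DD\partial_z\big(|q|^\alpha\,\overline{G/z}\big)\,\D^2z .
\]
By Green's formula $\int_\DD\partial_z\varphi\,\D^2z=\pi\int_\TT\bar z\varphi\,\D\sigma$, this equals
\[
-\alpha\xi\re\int_\TT|q|^\alpha\,\bar G\,\D\sigma=-\xi\,\delta M .
\]
Hence $\iota_V\Omega_\xi=-\delta H_\xi$.
\end{proof}

\begin{theorem}[Exact law of the weighted Chebyshev norm]\label{thm:frechet}
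For every $\alpha>0$ and $k\ge1$, the variable $t_k$ has the distribution of the $(k+1)$th largest weight of $N$. More precisely, let $q$ be the minimizer and let $\xi=t_k^{-\alpha}$. Then $\xi$ and $H_\xi(q)$ are independent, with
\[
\xi\edist\Gamma_{k+1},\qquad H_\xi(q)\edist\Gamma_k .
\]
\end{theorem}

\begin{proof}
Call a basis $S\subset N$ with parameters $q,t$ \emph{global} if $W|q(z)|\le t$ for all $(z,W)\in N$. By Kolmogorov's criterion a global basis exists, and the parameters of any global basis are the minimizer and $t_k$. If there were two, then for one of them a point of $N\setminus S$ would lie on the $\mu$-null curve $W|q(z)|=t$. By the multivariate Mecke formula \cite[Theorem 4.4]{lp18}, this has probability zero.

The set $\{W|q(z)|>t\}$ has $\mu$-measure $\xi M(q)$. By the Mecke formula again, the law of $(\xi,q)$ is obtained by multiplying the measure of Lemma~\ref{lem:jac} by $\E^{-\xi M(q)}$, integrating over $\psi$ and $a$, and summing over $j=0,\ldots,k$.

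Let $L$ be the $k\times k$ matrix with entries
\[
L_{ll'}=\frac{\alpha\xi}{4\pi}\int_\DD K(y_l,z)\,\overline{K(y_{l'},z)}\,|q(z)|^\alpha\,\D^2z .
\]
The Fredholm expansion for a kernel of rank $k$, which follows from the Cauchy--Binet formula, gives
\[
\sum_{j=0}^k\frac1{j!}\Big(\frac{\alpha\xi}{4\pi}\Big)^j\int_{\DD^j}
\det(K_{ay}K_{yy}^{-1}K_{ya})\prod_{l=1}^j|q(a_l)|^\alpha\,\D^2a=\det(I+K_{yy}^{-1}L).
\]
Since $\E^{-\xi M(q)}\prod_l|q(y_l)|^\alpha=\E^{-\xi-H_\xi(q)}$, the law of $(\xi,q)$ is the image of
\[
\xi^k\E^{-\xi}\,\D\xi\ \E^{-H_\xi(q)}\Big(\frac\alpha\pi\Big)^k\det(K_{yy}+L)\,\frac{\D^2y}{k!}.
\]

Now $\int_\TT e_w\overline{e_{w'}}\,\D\sigma=K(w,w')$ and $e_w(z)=zK(w,z)$. In the local coordinates $y$, definition \eqref{defomega} therefore reads
\[
\Omega_\xi=\I\alpha\sum_{l,l'}(K_{yy}+L)_{ll'}\,\delta\bar y_l\wedge\delta y_{l'},
\]
and $|\Omega_\xi^k|/k!=(2\alpha)^k\det(K_{yy}+L)\,\D^2y$. The map $y\mapsto q$ is $k!$-to-one outside a null set. So the law of $(\xi,q)$ on $(0,\infty)\times D$ is
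\[
\xi^k\E^{-\xi}\,\D\xi\ \frac{\E^{-H_\xi}}{(2\pi)^k}\,\frac{|\Omega_\xi^k|}{k!}.
\]
By Lemmas~\ref{lem:dh} and~\ref{lem:moment2}, with $w_1\cdots w_k=k!$, the pair $(\xi,H_\xi(q))$ has density
\[
\frac{\xi^k\E^{-\xi}}{k!}\cdot\frac{h^{k-1}\E^{-h}}{(k-1)!}.\qedhere
\]
\end{proof}

\begin{corollary}
Suppose that $\PP(\rho_1>s)$ is regularly varying with index $-\alpha$, and that $n\PP(\rho_1>c_n)\to1$. Then, for fixed $k$,
\[
c_n^{-1}\min_P\,\max_{1\le i\le n}\rho_i|P(U_i)|\vertk\Gamma_{k+1}^{-1/\alpha},
\]
where $P$ runs through the monic polynomials of degree $k$.
\end{corollary}

\begin{proof}
The point processes $\{(U_i,\rho_i/c_n):i\le n\}$ converge to $N$ on $\TT\times(0,\infty]$; see \cite[Proposition 3.21]{re87}. Points with $\rho_i\le\epsilon c_n$ contribute at most $\epsilon\max_\TT|P|$ to the normalized maximum. Hence the finite-dimensional distributions of the objective functions converge, and Lemma~\ref{lem:convex} applies.
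\end{proof}

\begin{remark}
The tail in Theorem~\ref{thm:frechet} admits an independent check. For a set of $k+1$ points, Lagrange interpolation shows that the minimum $t$ satisfies
$1/t=\sum_i\big(W_i\prod_{l\ne i}|z_i-z_l|\big)^{-1}$. By Dirichlet's integral, the expected number of such subsets of $N$ with $t>x$ is
\[
\frac{x^{-\alpha(k+1)}}{(k+1)!}\cdot\frac{\Gamma(1+\alpha)^{k+1}}{\Gamma(1+\alpha(k+1))}
\int_{\TT^{k+1}}\prod_{i<l}|z_i-z_l|^{2\alpha}\,\D\sigma^{\otimes(k+1)} .
\]
Dyson's integral for the circular ensembles (see \cite{fw08}) says that the last two factors cancel. What remains is the leading term of $\PP(\Gamma_{k+1}^{-1/\alpha}>x)$ as $x\to\infty$.
\end{remark}

\section{The Gumbel case}\label{sec:gumbel}

\subsection{Enclosing lemniscates}

Let $\{(z_i,s_i)\}$ be a Poisson process on $\TT\times\RR$ with intensity measure $\sigma(\D z)\,\E^{-s}\,\D s$. Put
\[
\Psi(c)=\sup_i\Big(s_i-\re\sum_{j=1}^kc_j\bar z_i^{\,j}\Big),\quad c\in\CC^k,\qquad\Phi_k=\inf\Psi .
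\]
Thus $\Phi_k$ is the least mean value of a real trigonometric polynomial of degree at most $k$ that lies above all the points. For $k=1$ it is the planar Gumbel functional of \cite{hk26}.

Almost surely, $\Psi$ is finite and convex, and the $z_i$ are dense. For $c\neq0$, the function $\re\sum c_j\bar z^j$ is nonzero with mean zero, so it is negative at some $z_i$. Hence $\Psi$ tends to infinity along every ray, and by convexity $\Psi(c)\to\infty$ as $|c|\to\infty$.

\begin{theorem}[Limit law of the enclosing lemniscate]\label{thm:lemniscate}
For every $k\ge1$, the variable $\Phi_k$ is distributed as the $(k+1)$th largest of the $s_i$, that is, as $-\log\Gamma_{k+1}$. If the $X_i$ are i.i.d., absolutely continuous and rotation-invariant, and if \eqref{gumbel} holds, then for fixed $k$ the radius \eqref{deflem} satisfies
\[
\lim_{n\to\infty}\PP\Big(\frac{R_{n,k}-a_n}{b_n}\le t\Big)=\exp(-\E^{-t})\sum_{j=0}^k\frac{\E^{-jt}}{j!},\qquad t\in\RR .
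\]
\end{theorem}

\begin{proof}
The points $(z_i,\E^{s_i/\alpha})$ form the process of Section~\ref{sec:frechet}. By Theorem~\ref{thm:frechet}, the minimum of the convex function
\[
\Psi^{(\alpha)}(c)=\alpha\Big(\sup_i\E^{s_i/\alpha}\Big|z_i^k-\frac1\alpha\sum_{j=1}^kc_jz_i^{k-j}\Big|-1\Big)
\]
is distributed as $\alpha(\Gamma_{k+1}^{-1/\alpha}-1)$. Let $\alpha\to\infty$. The term with index $i$ converges to the corresponding term of $\Psi(c)$. For $A>0$, only finitely many $s_i$ exceed $-A$, and the other terms are bounded above by $-A+\sum|c_j|+o(1)$. Hence $\Psi^{(\alpha)}\to\Psi$ pointwise, and Lemma~\ref{lem:convex} gives $\Phi_k\edist-\log\Gamma_{k+1}$.

For the second assertion, put $\epsilon_n=kb_n/a_n$, which tends to $0$ by \cite[(3.2)]{hk26}. As $c$ runs through $\CC^k$, the polynomial
\[
P_c(x)=x^k-\epsilon_n\sum_{j=1}^kc_j\,a_n^j\,x^{k-j}
\]
runs through all monic polynomials of degree $k$. The function
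\[
\Psi_n(c)=\max_{1\le i\le n}\ \epsilon_n^{-1}\big(a_n^{-k}|P_c(X_i)|-1\big)
\]
is convex, and its minimum is $\epsilon_n^{-1}\big((R_{n,k}/a_n)^k-1\big)$. For $x=(a_n+b_ns)z$ with $z\in\TT$ and $|s|\le A$, we have uniformly
\[
a_n^{-k}|P_c(x)|=1+\epsilon_n\Big(s-\re\sum_jc_j\bar z^j\Big)+O(\epsilon_n^2).
\]
Sample points with $s<-A$ contribute at most $-A+\sum|c_j|+o(1)$ to $\Psi_n(c)$. By \eqref{gumbel} and \cite[Proposition 3.21]{re87}, the points $(U_i,(\rho_i-a_n)/b_n)$ converge on $\TT\times(-\infty,\infty]$ to the Poisson process. Letting $A\to\infty$, we see that the finite-dimensional distributions of $\Psi_n$ converge to those of $\Psi$. Lemma~\ref{lem:convex} gives $\min\Psi_n\vertk\Phi_k$, and therefore $(R_{n,k}-a_n)/b_n\vertk\Phi_k$.
\end{proof}

\begin{remark}
For $k=1$, this proves \eqref{danlimit} without using Daniels' formula. In that case, the independence in Theorem~\ref{thm:frechet} is a Fr\'echet counterpart of the gamma--exponential representation in \cite[Proposition 2.5]{he26}.
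\end{remark}

\subsection{The maximal residual}

In the regression problem, Theorem~\ref{thm:free} supplies both the tightness and the limit law, so no point process is needed.

\begin{theorem}[Limit law of the maximal residual]\label{thm:matern}
Fix $d\ge2$ and put $\nu=(d+1)/2$. Let the errors be continuous and symmetric about $0$, with
\[
G_n(t):=2n\big(1-F(a_n+b_nt)\big)\to\E^{-t},\qquad t\in\RR,
\]
for some $a_n$ and $b_n>0$. Then
\[
\frac{\Delta_n-a_n}{b_n}\vertk-\frac12\log(4\,\Gamma_1\Gamma_\nu),
\]
and the limit has the distribution function \eqref{matern}.
\end{theorem}

\begin{proof}
We again take $f=0$, and put $s=(\Delta_n-a_n)/b_n$ and $\tau=\widehat T/b_n$. By symmetry, $2np_\pm=G_n(s\pm\tau)$. Hence
\begin{equation}\label{gn}
4n^2Q=\int_0^1G_n(s+|\tau|)\,G_n(s-|\tau|)\,\D x,\qquad 2nm\ge\int_0^1G_n(s-|\tau|)\,\D x .
\end{equation}
By Theorem~\ref{thm:free}, $nm\vertk\Gamma_{d+1}$ and $n^2Q\vertk\Gamma_1\Gamma_\nu$. Since $G_n$ is nonincreasing, \eqref{gn} implies
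\[
\frac{4n^2Q}{2nm}\le G_n(s)\le2nm,
\]
and so $s$ is tight.

There is $\epsilon>0$ such that every $\tau\in\cT_d$ satisfies $|\tau|\ge\|\tau\|_\infty/2$ on a subset of $[0,1)$ of measure $\epsilon$, because $\|\tau'\|_\infty$ is at most a constant times $\|\tau\|_\infty$. Thus $\epsilon\,G_n(s-\|\tau\|_\infty/2)\le2nm$, and $\|\tau\|_\infty$ is tight as well.

The monotone functions $G_n$ converge locally uniformly. The first formula in \eqref{gn} therefore shows that $4n^2Q-\E^{-2s}\to0$ in probability, which proves the convergence. Finally,
\[
\PP(\Gamma_1\Gamma_\nu\ge y)=\mathbb E\exp(-y/\Gamma_\nu)=\frac{2y^{\nu/2}K_\nu(2\sqrt y)}{\Gamma(\nu)},
\]
and $y=\E^{-2t}/4$ gives \eqref{matern}.
\end{proof}

\begin{remark}
For standard normal errors one may take $b_n=(2\log n)^{-1/2}$ and $a_n=1/b_n-b_n(\log\log n+\log\pi)/2$. For even $d$ the limit is elementary. With $y=\E^{-t}$, it equals $(1+y)\E^{-y}$ for $d=2$ and $(1+y+y^2/3)\E^{-y}$ for $d=4$.
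\end{remark}

\section{The Weibull case}\label{sec:weibull}

We finally return to the smallest enclosing circle. Suppose that the $X_i$ lie in the unit disc and that $\PP(\rho_1>1-s)\sim Cs^\gamma$ as $s\downarrow0$. By \cite[Section 5]{hk26},
\[
(Cn)^{1/\gamma}(1-R_n)\vertk\Phi:=\sup_{z\in\RR^2}\,\inf_i\,(t_i+z\cdot u_i),
\]
where $\{(u_i,t_i)\}$ is a Poisson process with intensity measure $\sigma(\D u)\,\gamma t^{\gamma-1}\,\D t$. It is also shown there that the infimum tends to $-\infty$ as $|z|\to\infty$. Henze and Klatt ask for the law of $\Phi$, in particular for the uniform distribution on the disc. Henze \cite{he26} obtains a joint density of radius and centre with a gamma factorization. Theorem~\ref{thm:free} yields such a factorization in the plane, with a closed form for the second factor.

Let $\gamma\ge1$, let $\Theta$ be uniform on $[0,2\pi)$, and put
\[
A(z)=\mathbb E(1+z\cos\Theta)_+^\gamma,\qquad
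S(z)=\frac{\mathbb E(1-z^2\cos^2\Theta)_+^\gamma}{A(z)^2},\qquad z\ge0 .
\]
The function $A$ extends to an even convex function, so it is nondecreasing. Hence $S$ decreases strictly and continuously from $1$ to $0$.

\begin{corollary}
If $\gamma\ge1$, then $\Phi^\gamma\edist\Gamma_3/A(Z)$, where $Z$ is independent of $\Gamma_3$ and $\PP(Z>z)=S(z)$.
\end{corollary}

\begin{proof}
Consider the regression problem with $d=2$, $f=0$ and symmetric errors satisfying $\PP(|\varepsilon_1|>1-s)=s^\gamma$ for $0\le s\le1$. Write $T(x)=c\cdot(\cos\pi x,\sin\pi x)$ with $c\in\RR^2$. Then $|\varepsilon_i-T(x_i)|=\big||\varepsilon_i|-c\cdot U_i'\big|$, where $U_i'=\operatorname{sgn}(\varepsilon_i)(\cos\pi x_i,\sin\pi x_i)$ is uniform on the circle and independent of $|\varepsilon_i|$.

Put $c=n^{-1/\gamma}z$. For fixed $z$ and with probability tending to one, the convex function $n^{1/\gamma}(\max_i|\varepsilon_i-T(x_i)|-1)$ equals
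\[
-\min_i\big(n^{1/\gamma}(1-|\varepsilon_i|)+z\cdot U_i'\big).
\]
The points $(U_i',n^{1/\gamma}(1-|\varepsilon_i|))$ converge to the Poisson process above. By Lemma~\ref{lem:convex}, $n^{1/\gamma}(1-\Delta_n)\vertk\Phi$, and the optimal $c$ tends to $0$ in probability.

Put $\varphi=1-\Delta_n>0$ and $Z_n=|c|/\varphi$ for this $c$. With probability tending to one, $|c|\le\Delta_n$. On this event $p_\pm=\frac12(\varphi\mp\widehat T)_+^\gamma$, and hence
\[
m=\varphi^\gamma A(Z_n),\qquad 4Q/m^2=S(Z_n).
\]
By Theorem~\ref{thm:free}(b), $4Q/m^2$ is uniform on $(0,1)$ and independent of $m$, and $nm\vertk\Gamma_3$. Thus $n\varphi^\gamma\vertk\Gamma_3/A(Z)$.
\end{proof}

\begin{remark}
For the uniform distribution on the disc we have $\gamma=1$ and $C=2$. Then $A(z)=1$ and $S(z)=1-z^2/2$ for $z\le1$. For $z=1/\sin\vartheta$ with $0<\vartheta<\pi/2$,
\[
A(z)=\frac12+\frac{\vartheta+\cot\vartheta}\pi,\qquad
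S(z)=\frac{2\vartheta+\cot\vartheta-\vartheta/\sin^2\vartheta}{\pi A(z)^2}.
\]
The limit law of $n(1-R_n)$ has mean $\frac32\,\mathbb E[1/A(Z)]\approx1.39$. The simulated means reported in \cite{hk26} for $n=50$, $100$ and $200$ are $1.372$, $1.383$ and $1.388$.
\end{remark}

\section{Open problems and further directions}\label{sec:open}

\noindent\textit{(1) A probabilistic proof.}
Theorem~\ref{thm:frechet} equates the laws of two functionals of one Poisson process. Is there a natural measure-preserving transformation of the process that carries one functional into the other?

\medskip\noindent\textit{(2) Joint laws.}
We have determined the distribution of each $t_k$ and each $\Phi_k$ separately. Their joint distribution for several values of $k$ remains open.

\medskip\noindent\textit{(3) Other symmetries.}
Our proofs combine the zero-counting properties of trigonometric polynomials with a circle action that has a single fixed point. It would be interesting to find substitutes for these ingredients for algebraic polynomials on an interval, or for enclosing balls in three or more dimensions.

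\begin{thebibliography}{99}

\bibitem{cg08} M.~C. Campi and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 1211--1230.

\bibitem{ch66} E.~W. Cheney (1966). \emph{Introduction to Approximation Theory}. McGraw-Hill, New York.

\bibitem{cl72} D.~N. Clark (1972). One dimensional perturbations of restricted shifts. \emph{J. Analyse Math.} 25, 169--191.

\bibitem{dan52} H.~E. Daniels (1952). The covering circle of a sample from a circular normal distribution. \emph{Biometrika} 39, 137--143.

\bibitem{db55} N.~G. de Bruijn (1955). On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.} 19, 133--151.

\bibitem{dh82} J.~J. Duistermaat and G.~J. Heckman (1982). On the variation in the cohomology of the symplectic form of the reduced phase space. \emph{Invent. Math.} 69, 259--268.

\bibitem{fw08} P.~J. Forrester and S.~O. Warnaar (2008). The importance of the Selberg integral. \emph{Bull. Amer. Math. Soc.} 45, 489--534.

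\bibitem{gcc19} S. Garatti, M.~C. Campi and A. Car\`e (2019). On a class of interval predictor models with universal reliability. \emph{Automatica} 110, 108542.

\bibitem{gu47} E.~J. Gumbel (1947). The distribution of the range. \emph{Ann. Math. Statist.} 18, 384--412.

\bibitem{he26} N. Henze (2026). Joint extreme-value asymptotics for the radius and centre of smallest enclosing balls. arXiv:2611.23402.

\bibitem{hk26} N. Henze and M. Klatt (2026). Extreme-value asymptotics for smallest enclosing balls of spherically symmetric samples. arXiv:2611.09726.

\bibitem{imp15} A. Ivanov, I. Matsak and S. Polotskiy (2015). Extreme residuals in regression model. Minimax approach. arXiv:1510.01885.

\bibitem{kn20} K. Knight (2020). On the asymptotic distribution of the $L_\infty$ estimator in linear regression. Technical report, University of Toronto.

\bibitem{lp18} G. Last and M. Penrose (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

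\bibitem{re87} S.~I. Resnick (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, New York.

\bibitem{ro70} R.~T. Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem{yn21} Y. Yi and M. Neykov (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.

\end{thebibliography}

\end{document}
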